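\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\G}{\mathcal G}
\newcommand{\Cl}{\mathcal C}
\newcommand{\hc}{\hat{\mathcal C}}
\newcommand{\Sc}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dir}{dir}

\title{Selective Inference for Clustering\\ by a Linear Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sample test loses its level when the two samples are clusters estimated from the same data. Gao, Bien and Witten repaired this with a conditional p-value. Their main theorem says that this p-value is a truncated $\chi$ tail probability, and that it is exactly uniform under the null given the selection. The usual proof assembles three distributional facts about Gaussian vectors, conditions on a nuisance statistic, and then integrates that statistic out. We prove the full theorem without these facts. One linear substitution shows that averaging a function along a family of rays preserves its null expectation, and both assertions follow by computing ray averages. We also obtain their description of the truncation set for hierarchical clustering by a single induction.
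\end{abstract}

\section{Introduction}

Analysts often cluster a data set and then ask whether two of the clusters have different means. A clustering algorithm separates the observations even when they are pure noise, so the answer has to allow for the way the groups were found. \citet{gao} study this question in the model
\begin{equation}\label{eq:model}
\X\in\mathbb R^{n\times q}\quad\text{with independent rows}\quad X_i\sim N_q(\mu_i,\sigma^2\mathbf I_q),
\end{equation}
where $\sigma>0$ is known and the matrix $\bm\mu$ with rows $\mu_i$ is not. Write $\bar\mu_\G$ and $\bar X_\G$ for the averages of $\mu_i$ and $X_i$ over $i\in\G$. For two clusters $\G_1,\G_2$, the null hypothesis is
\begin{equation}\label{eq:null}
H_0:\ \bar\mu_{\G_1}=\bar\mu_{\G_2}.
\end{equation}
Their main theorem (Theorem~\ref{thm:main} below) gives an exact test of \eqref{eq:null} after an arbitrary clustering algorithm.

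The natural proof studies $Z=\bar X_{\G_1}-\bar X_{\G_2}$ through three facts:
\begin{enumerate}
\item[(i)] $Z$ is independent of the part of $\X$ orthogonal to the contrast;
\item[(ii)] under $H_0$, the length of $Z$ is independent of its direction;
\item[(iii)] under $H_0$, the length of $Z$ has a scaled $\chi_q$ distribution.
\end{enumerate}
One combines (i) and (ii) into joint independence and uses this to simplify a conditioning event of probability zero. One then applies the probability integral transform conditionally, and removes the extra conditioning by the tower property.

Our proof starts instead from the linear map that multiplies $Z$ by $\tau>0$ and leaves the rest of the data alone. Its determinant is $\tau^q$. This gives an averaging identity (Lemma~\ref{lem:ray}), which takes the place of (i)--(iii) and of the conditioning steps. The whole argument needs only Pythagoras' theorem, changes of variables that are linear or one-dimensional, Tonelli's theorem and the intermediate value theorem.

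The selective type I error rate is due to \citet{fithian}. Truncated $\chi$ tests were developed for regression by \citet{loftus} and \citet{yang}, whose arguments \citet{gao} adapt. Later treatments of clustering keep the route through independence \citep{gonzalez,nakamura}; the second of these has the most concise account that we know of, a proof sketch that quotes (i)--(iii). \citet{sood} handles the conditioning steps in general, starting from a p-value whose conditional null distribution is already understood.

The tools used here are classical in other settings. Lemma~\ref{lem:ray} is an instance of the invariance of a distribution under the group moves of \citet{liuwu} and \citet{liusabatti}. We prove it directly, by the exchange of integrals familiar from the uniqueness of Haar measure \citep{halmos}. Scaling was used by \citet{pitman} to obtain independence properties of gamma variables, and averaging over orbits is the standard way to show that a randomization test is exact \citep{hoeffding}. Our contribution is to use these ideas to prove the theorem of Gao et al.; we have not seen it proved in this way.

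Section~\ref{sec:main} states the main theorem and the averaging identity. Section~\ref{sec:hier} treats hierarchical clustering, Section~\ref{sec:ext} allows a general covariance matrix, and Section~\ref{sec:disc} compares the two proofs. All proofs are given in full in Appendix~\ref{app}.

\section{Selective inference by averaging along rays}\label{sec:main}

\subsection{The test and its guarantee}

Fix disjoint non-empty sets $\G_1,\G_2\subseteq\{1,\dots,n\}$ and a clustering algorithm $\Cl$, and let
\[
A=\{\x\in\mathbb R^{n\times q}:\ \G_1,\G_2\in\Cl(\x)\}.
\]
We assume only that $A$ is a Borel set of positive probability, so that one can condition on it. Throughout, $\Pp$ and $\E$ refer to \eqref{eq:model} with an arbitrary $\bm\mu$ satisfying \eqref{eq:null}. Define
\[
\nu_i=\frac{\one\{i\in\G_1\}}{|\G_1|}-\frac{\one\{i\in\G_2\}}{|\G_2|},\qquad
\bm\pi=\frac{\nu\nu^T}{\|\nu\|_2^2},\qquad \bm\pi^\perp=\mathbf I_n-\bm\pi,
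\]
and $c=\sigma\|\nu\|_2=\sigma\sqrt{1/|\G_1|+1/|\G_2|}$. Then $\x^T\nu=\bar x_{\G_1}-\bar x_{\G_2}$, and \eqref{eq:null} says that $\bm\pi\bm\mu=0$. The test statistic and the nuisance statistic are
\[
r(\x)=\|\x^T\nu\|_2,\qquad v(\x)=\big(\bm\pi^\perp\x,\ \dir(\x^T\nu)\big),
\]
where $\dir(w)=w/\|w\|_2$ for $w\ne0$ and $\dir(0)=0$. The p-value of \citet{gao} is
\begin{equation}\label{eq:pdef}
p(\x)=\Pp\big(r(\X)\ge r(\x)\ \big|\ \X\in A,\ v(\X)=v(\x)\big).
\end{equation}
To evaluate it they introduce
\begin{equation}\label{eq:ray}
\x'(\phi)=\bm\pi^\perp\x+\frac{\phi}{\|\nu\|_2^2}\,\nu\dir(\x^T\nu)^T,\qquad
\Sc(\x)=\{\phi\ge0:\ \x'(\phi)\in A\}.
\end{equation}
Both depend on $\x$ only through $v(\x)$.

Let $\gamma$ be the $c\cdot\chi_q$ distribution, that is, the probability measure on $(0,\infty)$ with density $a\phi^{q-1}e^{-\phi^2/(2c^2)}$ for a normalizing constant $a$. Let $\F(\,\cdot\,;c,\Sc)$ be the distribution function of $\gamma$ truncated to $\Sc$. If $\gamma(\Sc)=0$, take it to be the distribution function of $\gamma$ itself.

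\begin{theorem}[\citealp{gao}, Theorem 1]\label{thm:main}
For every realization $\x$,
\begin{equation}\label{eq:formula}
p(\x)=1-\F\big(r(\x);c,\Sc(\x)\big).
\end{equation}
Moreover, the test has exact selective type I error rate:
\begin{equation}\label{eq:unif}
\Pp\big(p(\X)\le\alpha\ \big|\ \X\in A\big)=\alpha\qquad\text{for all }0\le\alpha\le1.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:lem} and~\ref{app:main}. The conditioning event in \eqref{eq:pdef} has probability zero, so \eqref{eq:formula} has its usual meaning: the truncated distributions, which are defined for every $\x$, form a version of the conditional distribution of $r(\X)$ given $v(\X)$ and $\X\in A$. By definition, this is the statement that for all $s\ge0$ and all Borel sets $B$,
\begin{equation}\label{eq:version}
\Pp\big(\X\in A,\ v(\X)\in B,\ r(\X)\ge s\big)
=\E\Big[\one\{\X\in A,\ v(\X)\in B\}\,\big(1-\F(s;c,\Sc(\X))\big)\Big].
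\end{equation}
The proof also shows that $\gamma(\Sc(\X))>0$ almost surely on $\{\X\in A\}$, so our convention for null truncation sets has no effect.

\subsection{Viewing $\x'(\phi)$ as a stretched copy of $\x$}

The set $\{r=0\}$ is a proper linear subspace and has probability zero, so we may work on $\Omega=\{\x:r(\x)>0\}$. We call $\{\x'(\phi):\phi>0\}$ the \emph{ray} through $\x\in\Omega$. By \eqref{eq:ray},
\begin{equation}\label{eq:along}
r(\x'(\phi))=\phi,\qquad v(\x'(\phi))=v(\x),\qquad \x'(\phi)\in A\iff\phi\in\Sc(\x).
\end{equation}
The map $\x\mapsto\x'(\phi)$ is not linear. However, the same ray is traced out by the linear maps
\begin{equation}\label{eq:stretch}
D_\tau\x=\bm\pi^\perp\x+\tau\,\bm\pi\x=\x'\big(\tau\,r(\x)\big),\qquad\tau>0.
\end{equation}
This is what makes averages over rays easy to integrate.

\begin{definition}[Ray average]
For a Borel function $h\ge0$ on $\Omega$, let
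\[
\bar h(\x)=\int_0^\infty h(\x'(\phi))\,\gamma(d\phi).
\]
\end{definition}

\begin{lemma}\label{lem:ray}
For every Borel function $h\ge0$ on $\Omega$, we have $\E\,\bar h(\X)=\E\,h(\X)$.
\end{lemma}

Appendix~\ref{app:lem} contains the proof. By the lemma, two functions with the same ray average have the same expectation. Each of \eqref{eq:unif} and \eqref{eq:version} equates two expectations, so it only remains to compare two integrals in the single variable $\phi$.

\section{The truncation set for hierarchical clustering}\label{sec:hier}

To apply Theorem~\ref{thm:main} one needs the set $\Sc(\x)$. The second theorem of \citet{gao} describes it for hierarchical clustering. This section is not needed for Theorem~\ref{thm:main}.

\subsection{The agglomerative algorithm}

Start from $n$ singletons. At each step $t=1,\dots,n-K$, merge the pair of current clusters with the smallest dissimilarity $d(\G,\G';\x)$. The output $\Cl(\x)$ consists of the $K$ clusters that remain. Gao et al.\ assume that the minimizers are unique; we encode this by letting a run that meets a tie return no clusters.

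As in their paper, $d(\G,\G';\x)$ depends on $\x$ only through the differences $x_i-x_{i'}$ with $i,i'\in\G\cup\G'$. It may also depend on the merges that formed $\G$ and $\G'$, as it does for weighted and median linkage; we regard those merges as part of the clusters.

Fix $\x$ and distinct clusters $\hc_1,\hc_2\in\Cl(\x)$. In the run on $\x$, let $\mathcal W_t$ be the pair merged at step $t$, and let $\eta_t$ be its dissimilarity. The \emph{lifetime} $I(\G,\G')$ of a pair is the interval of steps $t\le n-K$ at which both clusters are present and $\{\G,\G'\}\ne\mathcal W_t$. Let $\mathcal L(\x)$ be the set of pairs with non-empty lifetime.

\subsection{A description of $\hat\Sc$}

Let $\hat\Sc$ be the set $\Sc(\x)$ in \eqref{eq:ray} for $(\G_1,\G_2)=(\hc_1,\hc_2)$.

\begin{theorem}[\citealp{gao}, Theorem 2]\label{thm:hier}
We have $|\mathcal L(\x)|=O(n^2)$, and
\begin{equation}\label{eq:hier}
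\hat\Sc=\bigcap_{\{\G,\G'\}\in\mathcal L(\x)}
\Big\{\phi\ge0:\ d(\G,\G';\x'(\phi))>\max_{t\in I(\G,\G')}\eta_t\Big\}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:hier} for the proof. It keeps the observation of Gao et al.\ that the perturbation moves $\hc_1$ and $\hc_2$ rigidly. They first show by contradiction that recovering the two clusters forces all merges to agree, and then convert agreement into inequalities. One forward induction does both jobs.

\section{Extension to a general covariance matrix}\label{sec:ext}

The proof of Theorem~\ref{thm:main} makes no use of rotational symmetry. Suppose that the rows of $\X$ have a known positive definite covariance matrix $\bm\Sigma$, and redefine
\[
r(\x)=\|\bm\Sigma^{-1/2}\x^T\nu\|_2,\quad
v(\x)=\big(\bm\pi^\perp\x,\dir(\bm\Sigma^{-1/2}\x^T\nu)\big),\quad
\x'(\phi)=D_{\phi/r(\x)}\x,
\]
with $c=\|\nu\|_2$. Then $\x'(\phi)$ still depends on $\x$ only through $v(\x)$, and \eqref{eq:along} and \eqref{eq:stretch} still hold. So does the factorization \eqref{eq:density} below, by Pythagoras' theorem applied to $(\x-\bm\mu)\bm\Sigma^{-1/2}$. Nothing else about the model enters the proof, so \eqref{eq:formula} and \eqref{eq:unif} hold in this setting too. This is Theorem~3 of \citet{gao}, which can also be obtained by whitening \citep[Proposition 2.1]{chengao}.

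\section{Discussion}\label{sec:disc}

The theorems above belong to Gao et al., and the usual proof of Theorem~\ref{thm:main} is itself short if one quotes (i)--(iii) and treats the conditioning informally. The simplification lies in how much has to be established for a complete proof. We use no theory of jointly Gaussian vectors, no polar coordinates, and no rules for manipulating conditional distributions. Of the usual steps, only the probability integral transform remains, as one use of the intermediate value theorem.

The distributional input of the usual proof is now a consequence. Taking $h=\one\{v\in B,\ r\in J\}$ in Lemma~\ref{lem:ray} gives
\[
\Pp\big(v(\X)\in B,\ r(\X)\in J\big)=\Pp\big(v(\X)\in B\big)\,\gamma(J),
\]
which is the joint independence and the $\chi_q$ law at once. The degrees of freedom are the exponent in $\det D_\tau=\tau^q$.

Finally, the set $A$ was arbitrary. The same proof therefore covers finer selection events, such as one that records every iteration of a clustering algorithm.

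\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ray}}\label{app:lem}

Since $\bm\pi\bm\mu=0$, Pythagoras' theorem gives $\|\x-\bm\mu\|_F^2=\|\bm\pi^\perp\x-\bm\mu\|_F^2+r(\x)^2/\|\nu\|_2^2$. The density of $\X$ therefore has the form
\begin{equation}\label{eq:density}
k(\bm\pi^\perp\x)\,e^{-r(\x)^2/(2c^2)}
\end{equation}
for a continuous function $k$. Put $\psi(\phi)=a\phi^qe^{-\phi^2/(2c^2)}$, so that $\gamma(d\phi)=\psi(\phi)\,d\phi/\phi$. Then $\X$ has law $\psi(r(\x))\,\lambda(d\x)$, where $\lambda$ is the $\sigma$-finite measure on $\Omega$ given by
\[
\lambda(d\x)=\frac{k(\bm\pi^\perp\x)}{a\,r(\x)^q}\,d\x .
\]
The map $D_\tau$ fixes $\bm\pi^\perp\x$ and multiplies $r(\x)^q$ by $\tau^q$. It also multiplies volume by $\tau^q$, since it has determinant $\tau$ on each of the $q$ columns. Hence $D_\tau$ preserves $\lambda$.

Substitute $\phi=\tau r(\x)$ in the definition of $\bar h$, and then $\y=D_\tau\x$. By Tonelli's theorem,
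\begin{align*}
\E\,\bar h(\X)
&=\int_0^\infty\!\!\int_\Omega h(D_\tau\x)\,\psi\big(\tau r(\x)\big)\,\psi\big(r(\x)\big)\,\lambda(d\x)\,\frac{d\tau}{\tau}\\
&=\int_0^\infty\!\!\int_\Omega h(\y)\,\psi\big(r(\y)\big)\,\psi\big(r(\y)/\tau\big)\,\lambda(d\y)\,\frac{d\tau}{\tau}
\ =\ \E\,h(\X),
\end{align*}
because $\int_0^\infty\psi(\rho/\tau)\,d\tau/\tau=\int_0^\infty\psi(\phi)\,d\phi/\phi=1$ for every $\rho>0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $m_\x=\gamma(\Sc(\x))$ and $Q_\x(s)=1-\F(s;c,\Sc(\x))$. By Tonelli's theorem these are Borel functions of $v(\x)$ and of $(v(\x),s)$, respectively, so they do not change along a ray. As $\gamma$ has no atoms, $Q_\x$ is continuous and
\begin{equation}\label{eq:tail}
\gamma\big(\Sc(\x)\cap[s,\infty)\big)=m_\x\,Q_\x(s),
\end{equation}
including when $m_\x=0$. We compute ray averages using \eqref{eq:along}.

\medskip\noindent\emph{The formula.} By \eqref{eq:tail}, the two functions
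\[
\one\{\x\in A,\ v(\x)\in B,\ r(\x)\ge s\}
\qquad\text{and}\qquad
\one\{\x\in A,\ v(\x)\in B\}\,Q_\x(s)
\]
both have ray average $\one\{v(\x)\in B\}\,m_\x Q_\x(s)$. Lemma~\ref{lem:ray} gives \eqref{eq:version}, and so $p(\x)=Q_\x(r(\x))$, which is \eqref{eq:formula}.

\medskip\noindent\emph{The error rate.} Let $0<\alpha\le1$. The function $Q_\x$ is continuous and non-increasing, starts at $1$ and tends to $0$. Hence $\{\phi\ge0:Q_\x(\phi)\le\alpha\}=[b,\infty)$ for some $b$ with $Q_\x(b)=\alpha$. Since $p(\x'(\phi))=Q_\x(\phi)$, equation \eqref{eq:tail} with $s=b$ shows that the two functions
\[
\one\{\x\in A,\ p(\x)\le\alpha\}
\qquad\text{and}\qquad
\alpha\,\one\{\x\in A\}
\]
both have ray average $\alpha\,m_\x$. Lemma~\ref{lem:ray} gives \eqref{eq:unif}, and letting $\alpha\downarrow0$ covers $\alpha=0$. \qed

\medskip
For the remark following \eqref{eq:version}, note that $\one\{\x\in A,\ m_\x=0\}$ has ray average $m_\x\one\{m_\x=0\}=0$. It therefore has expectation zero.

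\subsection{Proof of Theorem~\ref{thm:hier}}\label{app:hier}

Call $\hc_1$, $\hc_2$ and the set of remaining observations the three \emph{blocks}. Every cluster in the run on $\x$ lies within a block. Say that a pair of these clusters \emph{straddles} if its members lie in different blocks; no $\mathcal W_t$ does. Fix $\phi\ge0$ and put $\y=\x'(\phi)$. Then
\[
\y-\x=\frac{\phi-r(\x)}{\|\nu\|_2^2}\,\nu\dir(\x^T\nu)^T ,
\]
and $\nu$ is constant on each block. So a pair that does not straddle has the same dissimilarity in $\y$ as in $\x$.

Suppose that the run on $\y$ has repeated the first $t-1$ merges of the run on $\x$, where $t\le n-K$. Among the current pairs that do not straddle, $\mathcal W_t$ is still the unique minimizer, with value $\eta_t$. If all current straddling pairs have dissimilarity above $\eta_t$, then merge $t$ is repeated as well. Otherwise a straddling pair attains the minimum, and the run either meets a tie or merges that pair. Such a merge creates a cluster that meets both $\hc_j$ and its complement, for some $j\in\{1,2\}$. In either case the output cannot contain both $\hc_1$ and $\hc_2$.

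By induction, $\phi\in\hat\Sc$ if and only if $d(\G,\G';\y)>\eta_t$ for every straddling pair $\{\G,\G'\}$ and every $t\in I(\G,\G')$. For the other pairs in $\mathcal L(\x)$, the same inequalities hold in $\y$ because they hold in $\x$. This proves \eqref{eq:hier}. The run on $\x$ involves $2n-K$ clusters in all, so $|\mathcal L(\x)|\le\binom{2n-K}{2}=O(n^2)$. \qed

\end{document}
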